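# The Optimal Trade-Off between Specification Risk and Learnware Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In a learnware dock, each model is published with a specification that lets the dock match it to user tasks. The risk of a specification is the amount by which it improves the best attack beyond what the model alone allows. How small can this risk be if the specification must still identify tasks? Existing bounds on this risk concern one generator, the reduced kernel mean embedding (RKME), and a restricted class of attacks. This paper determines the optimum over all generators, against all models and all adversaries, for every bounded continuous kernel. We first show that the worst-case risk equals, within a factor of two, the total-variation dependence between specification and data. We then prove that, with $n$ records, identification among $N$ tasks at accuracy $\varepsilon$ has optimal risk
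$$\Theta\big(\min\{1,\ \Gamma_t/(\varepsilon\sqrt n)\}\big),\qquad t=\lceil\log N\rceil,$$
for all $\varepsilon\le c\Gamma_t/t$. Here $\Gamma_t$ is an explicit width of the kernel and all constants are absolute. A specification of $O(\log N)$ numbers attains the optimum. Exact RKME, in contrast, has the largest possible worst-case membership risk at every size.

## 1. Introduction

A repository of trained models is useful only if it can tell which model suits a new task. The learnware paradigm (Zhou, 2016; Zhou & Tan, 2024) does this without collecting raw data. Developers and users summarize their data in specifications, and the dock compares the summaries. The standard summary is RKME (Wu et al., 2023), a small weighted point set that approximates the kernel mean of the data.

Since a specification is published next to a model, Lei et al. (2026) define its risk as the increase in Bayes value when it is added to the model. For RKME they obtain a bound of order $1/n$ times a stability factor. This bound applies to attacks that read the specification through Lipschitz functions of kernel scores. It also assumes regular RKME solutions and a one-record coupling of the datasets conditional on the model.

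The motivating question is broader. A dock controls neither the training algorithms of its developers nor the methods of its attackers. It needs to know which specifications are safe next to any model, and what such safety costs in identification. We answer both questions for the unrestricted risk defined by Lei et al. Our contributions are as follows.

- We characterize the worst-case risk of every generator, within a factor of two, by one dependence coefficient. The lower bound uses only membership inference against a model that alone leaks no membership information. We also show that appending an asymptotically harmless checksum to any finite-precision model lets exact RKME reveal membership completely.

- We introduce a width $\Gamma_t$ of the kernel and construct a specification whose risk is controlled by it. The guarantee holds for all models, games and adversaries, with no regularity or coupling condition.

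- We prove a matching lower bound for every generator and every kernel. Identification with small risk $\delta$ therefore takes $\Theta(\Gamma_{\lceil\log N\rceil}^2/(\varepsilon\delta)^2)$ records in the stated range of $\varepsilon$, with no logarithmic gap.

## 2. Preliminaries and Optimal Risk of Specification

This section formalizes the utility and the risk of a specification.

### 2.1. Learnware and Identification

Records lie in a Polish space $\mathcal Z$ without isolated points, such as $[0,1]^d\times\mathcal Y$ for a finite label set $\mathcal Y$. Let $k$ be a bounded, continuous, nonconstant positive definite kernel on $\mathcal Z$, which may ignore the labels. Write $\mathcal H$ for its RKHS and $\varphi(z)=k(z,\cdot)$.

A *task* is an atomless distribution $P$ on $\mathcal Z$. Atomlessness is used only in lower bounds. We write $\mu_P=\int\varphi\,dP$ and $\mathrm{MMD}(P,Q)=\|\mu_P-\mu_Q\|$. A dataset $D=(S_1,\dots,S_n)\sim P^n$ has empirical kernel mean $\widehat\mu_D$.

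A *generator* $\mathcal R$ computes a specification $R$ from $D$, private coins, and a public seed $\omega$ independent of $D$. Seeds, specifications and models take values in arbitrary standard Borel spaces. A trivial seed gives the setting of Lei et al. (2026).

**Definition 2.1** (Identifying generator). A generator is *$(\varepsilon,N)$-identifying* if, for every list of tasks $Q_1,\dots,Q_N$, there is a possibly randomized rule $\hat\imath=\hat\imath(\omega,R)$ such that for every task $P$, with probability at least $2/3$,
$$\mathrm{MMD}(P,Q_{\hat\imath})\le 2\min_i\mathrm{MMD}(P,Q_i)+\varepsilon .$$

The owner of $D$ may be a user searching $N$ learnwares, or a developer being matched with $N$ requests. Letting the rule know the $Q_i$ exactly strengthens our lower bound. Our generator also works when every party supplies only a specification.

### 2.2. Methodology for Formalizing Worst-Case Risk

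We use the learnware-inversion games of Lei et al. (2026). A training algorithm $\mathcal A$ computes a model $f$ from $(D,\omega)$ and its own coins. A game $\mathcal G$ draws a finite-valued target $T$ and side information $\nu$ from a kernel $\mathsf C(D,P)$. The two observations are
$$O_0=(\omega,f,\nu),\qquad O_1=(\omega,f,R,\nu).$$
Let $\mathcal V(O)$ be the largest probability of guessing $T$ from $O$. The risk of specification is $\Delta_{\mathcal G}=\mathcal V(O_1)-\mathcal V(O_0)$.

In the membership game (MIA), $T$ is a fair bit $B$ and $\nu=S^\star$. If $B=1$, then $S^\star=S_I$ for a uniform index $I$. If $B=0$, then $S^\star$ is a fresh draw from $P$. In this game,
$$\mathcal V(O)=\tfrac12+\tfrac12\,\mathrm{TV}\big(\mathcal L(O\mid B=1),\mathcal L(O\mid B=0)\big).\tag{1}$$

**Definition 2.2** (Optimal risk). Set
$$\mathrm{Risk}(\mathcal R)=\sup_{P,\mathcal A,\mathcal G}\Delta_{\mathcal G},\qquad \mathrm{Risk}^\star(n,\varepsilon,N)=\inf_{\mathcal R}\mathrm{Risk}(\mathcal R).$$
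The infimum is over $(\varepsilon,N)$-identifying generators on $n$ records, and is defined as $1$ if there are none.

## 3. Specification Risk via Data Dependence

We first remove the suprema over models and games. Proofs for this and the next two sections are in Appendices B–D.

### 3.1. A Characterization of Worst-Case Risk

Define
$$\mathrm{Dep}_P(\mathcal R)=\mathrm{TV}\big(\mathcal L(D,\omega,R),\ \mathcal L(D)\otimes\mathcal L(\omega,R)\big).$$
This coefficient is small when the specification describes the population and says little about the particular sample.

**Theorem 3.1** (Risk and dependence). *For every generator, every $n$ and every task $P$,*
$$\tfrac12\mathrm{Dep}_P(\mathcal R)\ \le\ \sup_{\mathcal A}\Delta_{\rm MIA}\ \le\ \sup_{\mathcal A,\mathcal G}\Delta_{\mathcal G}\ \le\ \mathrm{Dep}_P(\mathcal R).$$
*The first inequality holds even if $\mathcal A$ must have finitely many outputs and satisfy $\mathcal V(O_0)=1/2$ exactly.*

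The first inequality is the substantive one. The model stores a random partition of the discretized record space into blocks of size $n$, one of which is the training set. Alone, the partition says nothing about membership. However, it turns a challenge record into a candidate for the entire dataset, and the specification can be tested against that candidate.

Consequently, protection against membership inference next to every model implies protection in every game. A small influence of each record is not sufficient. For example, the mean of a bounded statistic with positive variance, plus Laplace noise of scale $n^{-3/4}$, is $O(n^{-1/4})$-differentially private. Its dependence coefficient tends to $1$, because the noise is much smaller than the sampling fluctuation.

### 3.2. Consequences for RKME

The model in Theorem 3.1 is designed for the task $P$. For exact RKME this knowledge is unnecessary. Let the features $X_i$ lie in $[0,1]^d$, and let $k$ be a Gaussian kernel on them. Every stationary point $R=\{(\beta_j,z_j)\}_{j\le m}$ of the RKME objective $\|\widehat\mu_D-\sum_j\beta_jk(z_j,\cdot)\|^2$ satisfies
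$$\frac1n\sum_{i=1}^nk(z_1,X_i)=\sum_{j=1}^m\beta_jk(z_1,z_j).\tag{2}$$

**Theorem 3.2** (Maximal risk of exact RKME). *Let $n\ge2$, and let $\mathcal A_0$ be a training algorithm whose output $f_0$ takes finitely many values. There are algorithms $\mathcal A_\ell$, $\ell\ge1$, that only append a random checksum of $D$ to $f_0$, with the following property. For every task whose features have a density, and every generator satisfying (2) almost surely, the membership game has*
$$\mathcal V(O_0)\to\mathcal V(\omega,f_0,S^\star),\qquad \mathcal V(O_1)\to1\qquad(\ell\to\infty).$$

The checksum changes no prediction and, in the limit, adds no membership leakage to the model. Yet a single RKME atom then suffices to decide membership. This is consistent with the theorems of Lei et al. (2026), because the attack lies outside their class. It shows that no choice of $m$ extends their guarantee to all models and adversaries.

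## 4. Risk Control via Kernel Width

By Theorem 3.1, a safe generator must mask sampling fluctuations. We now measure what this costs for a given kernel.

### 4.1. Kernel Width and Noise Geometry

Let $\mathcal U=\{\varphi(z)-\varphi(z'):z,z'\in\mathcal Z\}$, and let $\|\cdot\|_*$ denote the sum of singular values.

**Definition 4.1** (Kernel width). For an integer $t\ge1$,
$$\Gamma_t=\sup_{v_1,\dots,v_t\in\mathcal U}\frac{\|[v_1,\dots,v_t]\|_*}{\sqrt t}.$$

Equivalently, $\Gamma_t$ is the supremum of $\operatorname{tr}\sqrt{G/t}$ over Gram matrices $G$ of $t$ such differences. Write $b=\Gamma_1$ for the diameter of $\varphi(\mathcal Z)$. The sequence $\sqrt t\,\Gamma_t$ is nondecreasing and subadditive. Together with repetition of one vector, this gives
$$b\le\Gamma_t\le b\sqrt t,\qquad \Gamma_t\le2\sqrt{t/s}\;\Gamma_s\quad(s\le t).\tag{3}$$

The width yields fewer than $t$ directions that need individual treatment, with a uniformly small remainder.

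**Lemma 4.2** (Noise geometry). *Let $\lambda=3\Gamma_t/\sqrt t$. There are $r<t$, orthonormal $e_1,\dots,e_r\in\mathcal H$, and weights $w_j>0$ with $\sum_jw_j\le4t\lambda/3$, such that*
$$\sum_{j=1}^r\frac{\langle v,e_j\rangle^2}{w_j}+\frac{\|\Pi^\perp v\|^2}{\lambda}\le\lambda\qquad\text{for all }v\in\mathcal U.\tag{4}$$
*Here $\Pi^\perp$ projects onto the orthogonal complement of the $e_j$.*

### 4.2. A Sketched Specification

Fix $t$ and a noise level $\eta>0$. The public seed consists of $t$ independent centered Gaussian processes $\zeta_1,\dots,\zeta_t$ on $\mathcal Z$, each with covariance $\langle\Pi^\perp\varphi(z),\Pi^\perp\varphi(z')\rangle$. Define
$$\Psi(z)=\Big(\langle e_1,\varphi(z)\rangle,\dots,\langle e_r,\varphi(z)\rangle,\ \tfrac{\zeta_1(z)}{\sqrt t},\dots,\tfrac{\zeta_t(z)}{\sqrt t}\Big).$$
Set $s_j^2=\eta^2w_j/(t\lambda)$ for $j\le r$, and $s_j^2=\eta^2/t$ for $j>r$. The generator $\mathcal R_{t,\eta}$ releases
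$$R=\frac1n\sum_{i=1}^n\Psi(S_i)+(s_j\xi_j)_{j\le r+t},$$
where the private $\xi_j$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$.

**Theorem 4.3** (Risk and utility of the sketch).

*(a) $\mathrm{Risk}(\mathcal R_{t,\eta})\le 5\Gamma_t/(\eta\sqrt n)$.*

*(b) Let $R_0,\dots,R_N$ be generated with one common seed from datasets $D_i$ of tasks $P_i$. Let $\hat\imath\in[N]$ minimize $\|R_0-R_i\|$. With probability at least $1-4Ne^{-t/16}$,*
$$\mathrm{MMD}(P_0,P_{\hat\imath})\le2\min_{i\in[N]}\mathrm{MMD}(P_0,P_i)+12\eta+8\max_{0\le i\le N}\|\widehat\mu_{D_i}-\mu_{P_i}\|.$$
*If $P_i$ is known, one may use $R_i=\int\Psi\,dP_i$ and omit $i$ from the maximum.*

When the width is bounded, a dock can keep the RKME format.

**Corollary 4.4** (Safe RKME of any size). *Suppose $\Gamma_\infty=\sup_t\Gamma_t<\infty$. For every $\eta>0$ there is a randomized $\widetilde\mu\in\mathcal H$ with $\|\widetilde\mu-\widehat\mu_D\|\le3\eta$ such that every reduced set computed from $\widetilde\mu$ alone has risk at most $5\Gamma_\infty/(\eta\sqrt n)$.*

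## 5. Optimal Trade-Off and Kernel Instantiations

Our main theorem shows that no other form of specification improves on the sketch by more than a constant factor.

**Theorem 5.1** (Optimal search–risk trade-off). *There are absolute constants $c,C>0$ with the following property. For every kernel as in Section 2.1, all $n\ge1$ and $N\ge2$, $t=\lceil\log N\rceil$, and $0<\varepsilon\le c\Gamma_t/t$,*
$$c\min\Big\{1,\frac{\Gamma_t}{\varepsilon\sqrt n}\Big\}\le\mathrm{Risk}^\star(n,\varepsilon,N)\le C\min\Big\{1,\frac{\Gamma_t}{\varepsilon\sqrt n}\Big\}.$$
*The upper bound holds for all $\varepsilon>0$. Every identifying generator incurs the lower bound in the membership game, for some task and some training algorithm with $\mathcal V(O_0)=1/2$.*

For the lower bound, we turn vectors witnessing the width into a family of tasks whose typical members are covered by $N$ candidates. Identification then yields an estimate of the kernel mean. We exhibit a bounded test that detects the correlation of any such estimate with the sampling noise. Theorem 3.1 converts this test into a membership attack.

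Some specifications are computed from the model as well as the data. They face the same limit.

**Proposition 5.2** (Model-aware generators). *Let models be elements of $\{0,1\}^{\mathbb N}$, as when they have a real parameter. Allow the generator and the rule $\hat\imath$ to read $f$, and require Definition 2.1 for every training algorithm. The lower bound of Theorem 5.1 still holds.*

We next evaluate the width for common kernels.

**Proposition 5.3** (Widths of standard kernels).

*(a) For $e^{-\|x-x'\|^2/2}$ on the unit ball of $\mathbb R^d$, we have $\Gamma_t\le2\cdot4^d$ for all $t$, and $\sqrt t\le\Gamma_t\le\sqrt{2t}$ for $t\le d$.*

*(b) For $e^{-\|x-x'\|}$ on $[0,1]^d$ with $d\ge2$, we have $\Gamma_t=\Theta_d(t^{(d-1)/(2d)})$.*

**Sample size.** For small $\delta$, and $\varepsilon$ as in Theorem 5.1, the following orders of $n$ are necessary and sufficient for risk $\delta$.

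| Kernel | Number of records |
|---|---|
| Gaussian, fixed $d$ | $1/(\varepsilon\delta)^2$ |
| Laplace, fixed $d\ge2$ | $(\log N)^{1-1/d}/(\varepsilon\delta)^2$ |
| Gaussian, $d\ge\log N$ | $\log N/(\varepsilon\delta)^2$ |

**Identification versus approximation.** RKME aims to approximate $\mu_P$. A specification that does so within $\varepsilon/2$, with probability $2/3$, is $(\varepsilon,N)$-identifying for every $N$. For the Gaussian kernel above and $\varepsilon\le c/\sqrt d$, taking $t=d$ shows that it needs $\Omega(d/(\varepsilon\delta)^2)$ records to have risk $\delta$. A specification designed only for identification replaces $d$ by $\log N$.

## 6. Discussions

The upper bound covers white-box access to arbitrary models, including models that depend on the public seed. Like the definition of risk, it leaves out what the model already reveals and what the adversary knows about the population.

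The lower bounds rule out better guarantees that hold uniformly over training algorithms. They do not assert that ordinary training produces the extremal models, or that the attacks are efficient. The model of Theorem 3.1 depends on $P$, as the definition permits. The model of Theorem 3.2 does not, but that theorem uses exact arithmetic. Theorems 3.1 and 5.1 apply at any precision.

We have not optimized constants. The directions in Lemma 4.2 depend only on the kernel and $t$, but finding them involves maximization over pairs of points, whose cost we do not analyze. The optimal risk for $\varepsilon>c\Gamma_t/t$ remains open. Some restriction on $\varepsilon$ is needed, since the risk is zero for $\varepsilon\ge b$.

## 7. Concluding Remarks

A specification is safe next to every model exactly when it is nearly independent of the sample, given the task. The least dependence compatible with identification is set by the width of the kernel at order $\log N$. Useful specifications with negligible added risk therefore exist for every bounded continuous kernel, and a short noisy sketch achieves the best possible order of risk.

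## A. Related Work

### A.1. Related Work of Learnware

Lei et al. (2024) study the privacy of RKME released alone. Lei et al. (2026) introduce the incremental risk and the games used here, and relate risk to RKME size. Neither work optimizes over generators.

### A.2. Related Work of Privacy

Aubinais et al. (2023) analyze optimal membership attacks on a single release. The idea that one release can unlock another is due to Dwork & Naor (2010). Nissim et al. (2018) use it to show that post hoc generalization does not compose. Theorem 3.1 quantifies this effect for each generator, with the game fixed to membership inference.

The coefficient $\mathrm{Dep}$ is not new. It is an average-case form of perfect generalization (Cummings et al., 2016), and agrees within a factor of two with TV indistinguishability (Kalavasis et al., 2023). These notions are closely tied to replicability (Impagliazzo et al., 2022; Bun et al., 2023). To our knowledge, their equivalence with incremental membership risk is new.

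The closest quantitative results concern replicable estimation. Hopkins et al. (2024) treat Euclidean and maximum-norm mean estimation, with the optimal dependence on the replicability parameter. Feldman et al. (2026) give information lower bounds for Gaussian and Boolean means, selection and PCA. Those rates depend on the dimension of a specific family. Theorem 5.1 treats each kernel separately and captures the dependence on the number of candidate tasks.

### A.3. Related Work of Theoretical Tools

Nikolov & Tang (2023) show that $\sup_P\operatorname{tr}\operatorname{Cov}(P)^{1/2}$ governs unbiased differentially private mean estimation. Our width is a $t$-vector analogue, and our lower bound needs no unbiasedness. Noisy projections and noisy kernel means appear in Kenthapadi et al. (2013) and Balog et al. (2018). The potential in Lemma 4.2 comes from the analysis of AdaGrad (Duchi et al., 2011). The cosine-squared density is the classical minimizer of Fisher information on an interval (Bickel, 1981).

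The test in Appendix D.1 is a bounded version of a fingerprinting correlation (Bun et al., 2014). Feldman et al. (2026) also generate discrete data from latent Gaussians. Appendix D.2 adapts the coin argument of Impagliazzo et al. (2022). Appendix B.2 combines the standard leftover-hash and Slepian–Wolf binning arguments.

## B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

**Upper bound.** Given $\omega$, draw $R'\sim\mathcal L(R\mid\omega)$ independently of everything else. The laws of $(D,\omega,R)$ and $(D,\omega,R')$ are at distance $\mathrm{Dep}_P$. In both cases $(f,T,\nu)$ is produced from $(D,\omega)$ by the same kernel. Replacing $R$ by $R'$ thus changes any adversary's success by at most $\mathrm{Dep}_P$. An adversary observing $O_0$ can sample $R'$, so $\Delta_{\mathcal G}\le\mathrm{Dep}_P$.

**The model.** An atomless standard Borel probability space is Borel isomorphic to $[0,1]$ with Lebesgue measure (Kechris, 1995, Theorem 17.41). Use equal intervals to divide $\mathcal Z$ into $M=nL$ cells of equal probability, where $L\ge2$ is a power of two. Let $C=(C_1,\dots,C_n)$ list the cells of the records. The partitions are nested and generate the Borel sets, so
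$$d_L:=\mathrm{TV}\big(\mathcal L(C,\omega,R),\mathcal L(C)\otimes\mathcal L(\omega,R)\big)\to\mathrm{Dep}_P\qquad(L\to\infty).$$

If two of the $C_i$ coincide, the algorithm outputs $W=\bot$. This has probability at most $n/(2L)$. Otherwise it writes $C$ in a uniformly chosen row $J$ of an $L\times n$ array. It places the other $M-n$ cells in the remaining positions in uniformly random order, and outputs the array $W$.

**The baseline.** Conditional on $W\ne\bot$, the array is uniform and independent of $(J,I)$. Hence $C_I=W_{J,I}$ is uniform given $W$. Conditional on $W=\bot$, it is uniform by symmetry among the cells. Given $(C,I,W)$, the record $S_I$ has law $P$ conditioned on the cell $C_I$. Therefore $S_I\sim P$ independently of $(W,\omega)$, and $\mathcal V(O_0)=1/2$.

**The attack.** Let $\widetilde C$ be the row of $W$ containing the cell of $S^\star$, defined arbitrarily if $W=\bot$. When $B=1$, we have $\widetilde C=C$ except with probability at most $n/(2L)$.

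When $B=0$, consider the event that $W\neq\bot$ and the cell of $S^\star$ is outside row $J$. It fails with probability at most $n/(2L)+1/L$. Conditional on it, $(C,\widetilde C)$ is a uniform tuple of $2n$ distinct cells. Such a tuple is within $2n/L$ in total variation of $2n$ independent uniform cells.

Also, $(\omega,R)$ is independent of $\widetilde C$ given $C$. So $(\widetilde C,\omega,R)$ is within $7n/(2L)$ of $\mathcal L(C)\otimes\mathcal L(\omega,R)$. By (1),
$$\Delta_{\rm MIA}\ge\tfrac12(d_L-4n/L).$$
Letting $L\to\infty$ finishes the proof. $\square$

### B.2. Proof of Theorem 3.2

Put $q=4^\ell$, $p=(n-1)d$ and $M=q^{p-1/2}$. Divide each coordinate axis into $q$ equal intervals. Let $c(D)\in[q]^{nd}$ be the cell of $(X_1,\dots,X_n)$. Draw $h:[q]^{nd}\to[M]$ with uniform, pairwise independent values, for example a random affine map over $\mathbb F_2$. The algorithm $\mathcal A_\ell$ outputs $(f_0,h,h(c(D)))$.

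**The baseline.** Condition on $(\omega,f_0,I,S_I)$. Since $f_0$ takes finitely many values, the other $n-1$ features have a joint density $\varrho$ on $[0,1]^p$, which does not depend on $\ell$.

Fix $\Lambda>0$. Let $\pi_c\le\Lambda q^{-p}$ be the mass that $\min(\varrho,\Lambda)$ assigns to the event $c(D)=c$. Pairwise independence and Cauchy–Schwarz give
$$\mathbb E_h\sum_{y\in[M]}\Big|\sum_c\pi_c\big(\mathbf 1\{h(c)=y\}-\tfrac1M\big)\Big|\le\Big(M\sum_c\pi_c^2\Big)^{1/2}\le\Lambda^{1/2}q^{-1/4}.$$
The omitted mass $\int(\varrho-\Lambda)_+$ tends to zero as $\Lambda\to\infty$. By dominated convergence, replacing $h(c(D))$ by an independent uniform value changes the law of $(\omega,f_0,S_I,h,h(c(D)))$ by $o(1)$ in total variation. The same follows with a fresh record in place of $S_I$. Now (1) gives the first limit.

**The attack.** Given $R$ and the challenge feature $X^\star$, list all cells of $[0,1]^{nd}$ containing a solution of (2) with $X_i=X^\star$ for some $i$.

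For fixed $i$, these solutions form a level set of $\sum_{l\ne i}k(z_1,X_l)$ in $[0,1]^p$. Consider one of the $2^p$ closed orthants centered at $(z_1,\dots,z_1)$. The function strictly decreases when all coordinates move outward. So, within that orthant, the level set meets at most one cell on each diagonal of cells in the outward direction. There are at most $pq^{p-1}$ such diagonals. The list therefore has at most $np2^pq^{p-1}$ entries.

Declare membership if a listed cell hashes to the published value. A member is accepted almost surely. A fresh feature shares a cell with a training feature with probability $o(1)$. When it does not, every listed cell differs from $c(D)$. Since $h$ is independent of $(D,R,S^\star)$, acceptance then has probability at most $np2^pq^{-1/2}\to0$. $\square$

## C. Proofs for Section 4

### C.1. Proof of Lemma 4.2

Start with $M_0=0$ and write $A_s=M_s+\lambda^2I$. If $\langle v,A_s^{-1/2}v\rangle\le\lambda$ for all $v\in\mathcal U$, stop. Otherwise scale down a violating $v$ to a vector $u$ with $\langle u,A_s^{-1/2}u\rangle=\lambda$, and set $M_{s+1}=M_s+u\otimes u$. Scaling down columns does not increase the nuclear norm, so
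$$\operatorname{tr}M_s^{1/2}\le\sqrt t\,\Gamma_t=t\lambda/3\qquad(s\le t).\tag{5}$$

Suppose that $t$ steps are completed, and take traces on the span of the chosen vectors. At each step, $A_s^{-1}\preceq\lambda^{-1}A_s^{-1/2}$ gives $\langle u,A_s^{-1}u\rangle\le1$. Hence $A_{s+1}\preceq2A_s$. By concavity of $A\mapsto\operatorname{tr}A^{1/2}$ and operator monotonicity of $A\mapsto -A^{-1/2}$,
$$\operatorname{tr}A_{s+1}^{1/2}-\operatorname{tr}A_s^{1/2}\ge\tfrac12\langle u,A_{s+1}^{-1/2}u\rangle\ge\frac{\lambda}{2\sqrt2}.$$
Summing yields $t\lambda/(2\sqrt2)\le\operatorname{tr}(A_t^{1/2}-\lambda I)\le\operatorname{tr}M_t^{1/2}$, which contradicts (5).

The procedure thus stops at some $s<t$. Let $(\sigma_j^2,e_j)_{j\le r}$ be the nonzero eigenpairs of $M_s$, and set $w_j=(\sigma_j^2+\lambda^2)^{1/2}$. The stopping condition is (4). By (5), $\sum_jw_j\le t\lambda/3+t\lambda$. $\square$

### C.2. Proof of Theorem 4.3

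Realize each Gaussian process as $\sum_l g_l\langle e'_l,\varphi(z)\rangle$, where $(e'_l)$ is an orthonormal basis of the range of $\Pi^\perp$ and the $g_l$ are independent standard normals. Set it to zero where the series diverges. It is jointly measurable, and for each fixed distribution it is almost surely square integrable and can be integrated termwise.

**(a)** Let $h(x)=\cos(\pi x/2)\mathbf 1\{|x|\le1\}$, the square root of the noise density. Then
$$\|h(\cdot-a)-h\|_2\le|a|\,\|h'\|_2=\pi|a|/2.$$
For densities $p,q$ we have $\mathrm{TV}\le\|\sqrt p-\sqrt q\|_2$, and the square of the right side is subadditive over products. Shifting the noise vector by $(a_j)$ therefore changes its law by at most $\frac\pi2(\sum_ja_j^2/s_j^2)^{1/2}$.

For fixed $z,z'$ and $v=\varphi(z)-\varphi(z')$, Lemma 4.2 gives
$$\mathbb E_\omega\sum_j\frac{(\Psi_j(z)-\Psi_j(z'))^2}{s_j^2}=\frac{t\lambda}{\eta^2}\Big(\sum_{j\le r}\frac{\langle v,e_j\rangle^2}{w_j}+\frac{\|\Pi^\perp v\|^2}\lambda\Big)\le\frac{9\Gamma_t^2}{\eta^2}.$$

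Let $K_{\omega,D}$ be the law of $R$ given $(\omega,D)$, and let $D'$ be an independent copy of $D$. Given $\omega$, the vectors $\Psi(S_i)-\Psi(S_i')$ are independent and centered. Convexity of total variation and Jensen's inequality give
$$\mathrm{Dep}_P\le\mathbb E\,\mathrm{TV}(K_{\omega,D},K_{\omega,D'})\le\frac\pi2\cdot\frac{3\Gamma_t}{\eta\sqrt n}\le\frac{5\Gamma_t}{\eta\sqrt n}.\tag{6}$$
Theorem 3.1 proves (a).

**(b)** Let $\sigma$ be a finite signed measure independent of the seed, and put $u=\int\varphi\,d\sigma$. Then $\|\int\Psi\,d\sigma\|^2$ is distributed as
$$\|u-\Pi^\perp u\|^2+\|\Pi^\perp u\|^2\chi_t^2/t.$$
Each of the events $\chi^2_t\le t-2\sqrt{tx}$ and $\chi_t^2\ge t+2\sqrt{tx}+2x$ has probability at most $e^{-x}$ (Laurent & Massart, 2000, Lemma 1). With $x=t/16$, each side of
$$\|u\|/\sqrt2\le\Big\|\int\Psi\,d\sigma\Big\|\le\sqrt2\|u\|$$
fails with probability at most $e^{-t/16}$.

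Apply both sides to the $N$ measures $P_0-P_i$. Apply the upper side to the $N+1$ differences between empirical and population measures. The total failure probability is at most $4Ne^{-t/16}$.

The noise has norm at most $(\sum_js_j^2)^{1/2}\le2\eta$. On the good event, each $R_i$ is thus within $\alpha=2\eta+\sqrt2\max_l\|\widehat\mu_{D_l}-\mu_{P_l}\|$ of $\int\Psi\,dP_i$. For every $i\in[N]$, the choice of $\hat\imath$ gives
$$\mathrm{MMD}(P_0,P_{\hat\imath})/\sqrt2\le\|R_0-R_i\|+2\alpha\le\sqrt2\,\mathrm{MMD}(P_0,P_i)+4\alpha.$$
Multiplying by $\sqrt2$ proves (b). The argument is unchanged when some $R_i$ equal $\int\Psi\,dP_i$. $\square$

### C.3. Proof of Corollary 4.4

Choose $t$ so that $\lambda\le\eta$, fix $z_0\in\mathcal Z$, and put
$$\widetilde\mu=\sum_{j\le r}R_je_j+\Pi^\perp\varphi(z_0),$$
where $R_j$ now denotes the $j$th coordinate of the sketch. By (4), $\|\Pi^\perp(\widehat\mu_D-\varphi(z_0))\|\le\lambda$. The noise contributes at most $2\eta$. Post-processing does not increase $\mathrm{Dep}_P$, so (6) and Theorem 3.1 bound the risk. $\square$

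## D. Proofs for Section 5

In D.1 and D.2, fix an $(\varepsilon,N)$-identifying generator and write $\mathrm{Dep}=\sup_P\mathrm{Dep}_P$.

### D.1. Identification forces dependence

**Lemma D.1.** *Let $K=10^5$ and $t\ge1$. If $N\ge e^{16t}$ and $\varepsilon\le\Gamma_t/(350Kt)$, then*
$$\mathrm{Dep}\ge\frac1{350000}\min\Big\{1,\frac{\Gamma_t}{\varepsilon\sqrt n}\Big\}.$$

*Proof.* **Step 1: A family of tasks.** Every nonempty open subset of $\mathcal Z$ carries an atomless distribution, and $\varphi$ is continuous. So there are tasks $P_j^\pm$, $j\in[t]$, whose differences $u_j=\mu_{P_j^+}-\mu_{P_j^-}$ satisfy $\|[u_1,\dots,u_t]\|_*\ge\sqrt t\,\Gamma_t/2$.

For $\theta\in\mathbb R^t$, generate a record as follows. Choose $j\in[t]$ uniformly and draw $G\sim\mathcal N(\theta_j,1)$. Sample from $P_j^+$ with probability $(1+\sin G)/2$, and from $P_j^-$ otherwise. Call the resulting task $P_\theta$.

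Since $\mathbb E\sin G=e^{-1/2}\sin\theta_j$,
$$\mu_{P_\theta}=\mu_{P_0}+A\sin\theta,\qquad A=\frac{[u_1,\dots,u_t]}{2\sqrt e\,t},\qquad\gamma:=\|A\|_*\ge\frac{\Gamma_t}{7\sqrt t},$$
where $\sin$ acts coordinatewise. Take the polar decomposition $A=U|A|$. Then $\|U\|_{\rm op}\le1$, $U^*A=|A|$ and $\operatorname{tr}|A|=\gamma$. Use the prior
$$\theta\sim\mathcal N(0,a^2I),\qquad a=K\varepsilon\sqrt t/\gamma\le1/50.$$

**Step 2: From identification to estimation.** With probability at least $0.99$, $\|\theta\|\le10a\sqrt t$. For these $\theta$, the vector $A\sin\theta$ lies in an ellipsoid whose semi-axes $\alpha_1,\dots,\alpha_t$ sum to $10a\sqrt t\,\gamma=10K\varepsilon t$.

Within the range of $A$, the $\varepsilon/2$-neighborhood of this ellipsoid lies in the ellipsoid with semi-axes $2\max(\alpha_j,\varepsilon/2)$. By volume comparison and the AM–GM inequality, an $\varepsilon$-separated subset has at most
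$$\prod_{j=1}^t(2+4\alpha_j/\varepsilon)\le(2+40K)^t\le e^{16t}\le N$$
points.

Take a maximal $\varepsilon$-separated collection of the corresponding tasks as the list in Definition 2.1, repeating entries if necessary. Then $\widehat m=\mu_{Q_{\hat\imath}}-\mu_{P_0}$ satisfies
$$\Pr\big(\|\widehat m-A\sin\theta\|\le3\varepsilon\big)\ge2/3-0.01.\tag{7}$$

**Step 3: Three experiments.** Set
$$n'=\big\lceil\max\{2n/t,\ \gamma^2/\varepsilon^2\}\big\rceil,\qquad\tau=1/\sqrt{n'},\qquad\rho=\tau\gamma/\varepsilon.$$
Since $\gamma/\varepsilon\ge1$, rounding at most doubles the maximum. Hence
$$\frac1{14}\min\Big\{1,\frac{\Gamma_t}{\varepsilon\sqrt n}\Big\}\le\rho\le1,\qquad\frac{\tau\sqrt t}a=\frac\rho K.\tag{8}$$

Given $\theta$, draw for each $j$ an infinite row of independent $\mathcal N(\theta_j,1)$ variables. Generate $D\sim P_\theta^n$ by using the next unused entry of row $j$ whenever $j$ is chosen. Let $Y_j$ be the mean of the first $n'$ entries of that row. Then $g=(Y-\theta)/\tau$ is standard normal and independent of $\theta$. Let $\mathbb P_1$ be the law of $(\theta,g,\widehat m)$.

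Let $\mathbb P_0$ be the law obtained by computing $\widehat m$ from a fresh sample of $P_\theta$ instead. Given $(\theta,D)$, the variables $g$ and $(\omega,R)$ are independent. Data processing for each $\theta$ therefore gives
$$\mathrm{TV}(\mathbb P_1,\mathbb P_0)\le\mathrm{Dep}.\tag{9}$$

To define the third law, modify $\mathbb P_1$ by resetting $\widehat m$ to zero whenever some row is used more than $n'$ times. Each usage count has mean and variance at most $n'/2$. By Chebyshev's inequality and (8), a reset has probability at most $2t\tau^2\le\rho/(2K)$.

The deviations of the first $n'$ entries from their row means are independent of $(\theta,Y)$. After the modification, the law of $\widehat m$ given $(\theta,Y)$ is thus a kernel $\mathsf K(\cdot\mid Y)$ depending only on $Y$.

Under $\mathbb P_2$, draw $Y\sim\mathcal N(0,a^2I)$ and $\widehat m\sim\mathsf K(\cdot\mid Y)$. Draw an independent $g\sim\mathcal N(0,I)$ and set $\theta=Y-\tau g$. The modified $\mathbb P_1$ differs from this only in having $Y\mid g\sim\mathcal N(\tau g,a^2I)$. Pinsker's inequality and (8) give
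$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\frac\rho{2K}+\frac{\tau\,\mathbb E\|g\|}{2a}\le\frac\rho K.\tag{10}$$

**Step 4: A bounded test.** Let $\psi(x)$ be $x/(66\varepsilon)$ clipped to $[-1,1]$, and define
$$F=\psi\big(\langle\widehat m-A\sin\theta,\ Ug\rangle\big).$$
Under $\mathbb P_0$, $g$ is symmetric and independent of $(\theta,\widehat m)$. Since $\psi$ is odd, $\mathbb E_0F=0$.

Now work under $\mathbb P_2$. Put $x=\sin Y-\sin\theta-\tau g$. The argument of $\psi$ equals $L+Q+E$, where
$$L=\langle\widehat m-A\sin Y,Ug\rangle,\qquad Q=\tau g^\top|A|g\ge0,\qquad E=g^\top|A|x.$$
Here $g$ is independent of $(Y,\widehat m)$, so $\mathbb E_2\psi(L)=0$.

*The error $E$.* The $x_j$ are independent and identically distributed. They are centered, by the symmetry $(Y_j,g_j)\mapsto(-Y_j,-g_j)$. Integrating $1-\cos y\le y^2/2$ between $\theta_j$ and $Y_j$ gives
$$|x_j|\le\tau|g_j|(Y_j^2+\tau^2g_j^2).$$
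As $\tau\le a$, we get $(\mathbb E_2x_j^2)^{1/2}\le(\sqrt3+\sqrt{15})\tau a^2\le6\tau a^2$. By Cauchy–Schwarz,
$$\mathbb E_2|E|\le\big(\mathbb E_2\,g^\top|A|g\big)^{1/2}\big(\mathbb E_2\,x^\top|A|x\big)^{1/2}\le6\tau a^2\gamma=6a^2\rho\varepsilon.$$
Removing $E$ therefore changes $\mathbb E_2F$ by at most $a^2\rho/11\le\rho/27500$.

*The gain from $Q$.* The coordinates of $\sin Y-\sin\theta$ are independent and centered, with second moments at most $\tau^2$. Hence
$$\mathbb E_2\|A(\sin Y-\sin\theta)\|^2\le\tau^2\|A\|_F^2\le\tau^2\gamma^2\le\varepsilon^2.$$
This norm exceeds $10\varepsilon$ with probability at most $0.01$. With (7) and (10), we obtain
$$\mathbb P_2\big(\|\widehat m-A\sin Y\|\le13\varepsilon\big)\ge1/2.$$

Condition on any $(Y,\widehat m)$ in this event. The vector $g$ is still standard normal, so Chebyshev's inequality gives $\Pr(|L|>65\varepsilon)\le1/25$. Also $\mathbb EQ=\rho\varepsilon$ and
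$$\mathbb EQ^2=\tau^2(\gamma^2+2\|A\|_F^2)\le3(\rho\varepsilon)^2.$$
The Paley–Zygmund inequality gives $\Pr(Q\ge\rho\varepsilon/2)\ge1/12$.

Thus $|L|\le65\varepsilon$ and $Q\ge\rho\varepsilon/2$ hold together with conditional probability at least $1/12-1/25\ge1/25$. In that case $\psi(L+Q)-\psi(L)\ge\rho/132$. The difference is nonnegative in every case, so $\mathbb E_2\psi(L+Q)\ge\rho/6600$.

Since $|F|\le1$, (9) and (10) now give
$$2\,\mathrm{Dep}\ge\mathbb E_1F-\mathbb E_0F\ge\rho\Big(\frac1{6600}-\frac1{27500}-\frac2K\Big)\ge\frac\rho{12500}.$$
The lemma follows from (8). $\square$

### D.2. The case of two candidates

**Lemma D.2.** *If $N\ge2$ and $\varepsilon\le b/16$, then $\mathrm{Dep}\ge\frac1{12}(1+16\varepsilon\sqrt n/b)^{-1}$.*

*Proof.* Choose tasks $P^\pm$ at MMD distance $b'\ge b/2$. Put
$$P_x=(\tfrac12+x)P^++(\tfrac12-x)P^-,\qquad0\le x\le x_1:=2\varepsilon/b'\le1/4.$$
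Let $K_D$ be the law of $(\omega,R)$ given $D$, and let $\bar K_x=\int K_D\,dP_x^n$. Since $\mathrm{MMD}(P_0,P_{x_1})=2\varepsilon$, identification with these two candidates gives $\mathrm{TV}(\bar K_0,\bar K_{x_1})\ge1/3$.

Suppose $|x-x'|\le1/(4\sqrt n)$. Comparing the mixture weights gives $\mathrm{KL}(P_x\|P_{x'})\le\frac{16}3(x-x')^2\le1/(3n)$. By Pinsker's inequality, $\min(P_x^n,P_{x'}^n)$ has mass at least $1/2$. Integrate
$$\mathrm{TV}(\bar K_x,\bar K_{x'})\le\mathrm{TV}(\bar K_x,K_D)+\mathrm{TV}(K_D,\bar K_{x'})$$
against this measure. Because $\mathrm{Dep}_{P_x}=\int\mathrm{TV}(K_D,\bar K_x)\,dP_x^n$, the result is $\mathrm{TV}(\bar K_x,\bar K_{x'})\le4\,\mathrm{Dep}$. At most $1+16\varepsilon\sqrt n/b$ such steps join $0$ to $x_1$, which proves the claim. $\square$

### D.3. Proof of Theorem 5.1

**Lower bound.** If no identifying generator exists, there is nothing to prove. Otherwise fix one, and take $c$ sufficiently small.

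If $N<e^{16}$, then $t\le16$ and $\Gamma_t\le4b$ by (3), and we apply Lemma D.2. If $N\ge e^{16}$, put $s=\lfloor(\log N)/16\rfloor$. Then $s\le t\le32s$, so $\Gamma_t\le12\Gamma_s$ and $\varepsilon\le12c\Gamma_s/s$. We apply Lemma D.1 with $s$ in place of $t$.

In both cases $\mathrm{Dep}$ is at least an absolute constant times $\min\{1,\Gamma_t/(\varepsilon\sqrt n)\}$. Theorem 3.1 supplies the required training algorithm and membership attack.

**Upper bound.** We always have $\mathrm{Risk}^\star\le1$. Since $\Gamma_t\ge b$, we may therefore assume $b/(\varepsilon\sqrt n)\le1/32$. Use $\mathcal R_{t',\eta}$ with
$$t'=\lceil16\log(32N)\rceil\le73t,\qquad\eta=\varepsilon/24.$$
As $\mathbb E\|\widehat\mu_D-\mu_P\|^2\le b^2/(2n)$, the sampling error is at most $2b/\sqrt n\le\varepsilon/16$ with probability at least $7/8$. Theorem 4.3(b), with known candidates, fails with probability at most $1/8$. The generator is thus $(\varepsilon,N)$-identifying. By Theorem 4.3(a) and (3), its risk is at most $120\Gamma_{t'}/(\varepsilon\sqrt n)\le C\Gamma_t/(\varepsilon\sqrt n)$. $\square$

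### D.4. Proof of Proposition 5.2

Feed the generator a uniformly random $f\in\{0,1\}^{\mathbb N}$. This gives an identifying generator in the sense of Section 2.1, with public seed $(\omega,f)$. Take the task, the array $W$ and the attack that D.3 and B.1 provide for it.

Encode $W$ as a bit sequence. For fixed $\pi\in\{0,1\}^{\mathbb N}$, let $\mathcal A_\pi$ output $f=W\oplus\pi$. Its baseline is $1/2$, and the adversary can compute $W=f\oplus\pi$.

If $\pi$ is uniform, then $f$ is uniform and independent of $(D,W,\omega,B,S^\star)$. Averaged over $\pi$, the attack therefore has the same success probability as before. Some fixed $\pi$ achieves at least this average. $\square$

### D.5. Proof of Proposition 5.3

**(a)** The kernel has the $\ell_2$ feature map $\big(e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}\big)_\alpha$, indexed by multi-indices. The nuclear norm is at most the sum of the row norms, so
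$$\Gamma_t\le2\sum_\alpha(\alpha!)^{-1/2}=2\Big(\sum_{j\ge0}(j!)^{-1/2}\Big)^d\le2\cdot4^d.$$
For orthonormal $x_1,\dots,x_t\in\mathbb R^d$, the vectors $\varphi(x_j)-\varphi(-x_j)$ are orthogonal, with squared norm $2-2e^{-2}\ge1$. Hence $\Gamma_t\ge\sqrt t$. The remaining bound follows from (3) and $b\le\sqrt2$.

**(b)** Constants here may depend on $d$. Let $x_l$ be the center of the dyadic cube of level $l$ containing $x$, and write
$$\varphi(x)=\varphi(x_0)+\sum_{l\ge1}\big(\varphi(x_l)-\varphi(x_{l-1})\big).$$
The level-$l$ increments have norm $O(2^{-l/2})$ and span at most $2^{ld}$ dimensions. Therefore
$$\Gamma_t\lesssim\sum_{l\ge1}2^{-l/2}\min\{2^{ld/2},\sqrt t\}\lesssim t^{(d-1)/(2d)}.$$

For the reverse bound, choose $2t$ points $y_i$ with separation $h\asymp t^{-1/d}$. The kernel has Fourier transform proportional to $(1+\|\xi\|^2)^{-(d+1)/2}$, so its RKHS on $\mathbb R^d$ is the Sobolev space $H^{(d+1)/2}$.

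Given $a\in\mathbb R^{2t}$, interpolate the values $a_i$ at $y_i$ by a sum $u$ of disjoint smooth bumps of width $h$. Then
$$\|u\|_{\mathcal H}^2\lesssim\|u\|_{L^2}\|u\|_{H^{d+1}}\lesssim\|a\|^2/h.$$
Since $\langle u,\sum_ia_i\varphi(y_i)\rangle=\|a\|^2$, we get $\|\sum_ia_i\varphi(y_i)\|\gtrsim\sqrt h\,\|a\|$. The $t$ differences $\varphi(y_{2j})-\varphi(y_{2j-1})$ thus form an operator whose singular values are all $\gtrsim\sqrt h$. Hence $\Gamma_t\gtrsim\sqrt{th}\asymp t^{(d-1)/(2d)}$. $\square$
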